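# Universality of the level-$n$ Green's function from a scalar Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunt, Kriecherbauer, McLaughlin and von Keyserlingk proved that the level-$n$ Green's function of the recursion method has universal semicircle, Bessel and Airy forms, and found the staggered correction to the Lanczos coefficients. We give a short proof of both results for their whole class of spectral functions $|x|^\rho e^{-Q(x)}$. Here $\rho>-1$, and $Q$ is even, analytic in a cone and near the origin, and grows regularly like $|x|^p$ with $p>1$, or like $|x|\log^q|x|$ with $q>-1$. The proof uses one scalar Riccati equation, the positivity of one Stieltjes transform, and Cauchy's formula. It needs no Riemann–Hilbert problem. We recover the original error bounds with one exception. The bound stated for $\rho=0$ near zero frequency is false for some exponentially decaying spectral functions, and we prove a corrected version.

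## I. Introduction

The recursion method writes the Green's function of a quantum operator as a continued fraction. The first $n$ levels contain Lanczos coefficients $b_1,\dots,b_n$, which can be computed. The remainder is the level-$n$ Green's function $G_n(z)$, which has to be modelled. The main result of Ref. [1] is that, for suitably analytic spectral functions, this remainder is universal at large $n$. It follows the semicircle law in the bulk, a Bessel law at the origin and an Airy law at the spectral edge.

The proof in Ref. [1] is a steepest-descent analysis of a matrix Riemann–Hilbert problem. It verifies the variational conditions for an equilibrium measure, opens lenses, matches an outer parametrix to three local ones, and inverts a singular integral operator. Exponentially decaying spectral functions require further estimates on specially shaped contours.

Here we avoid all of these steps, and we treat exponential and faster decay by the same argument.

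### A. Relation to previous work

The analysis in Ref. [1] builds on Refs. [2–4], and recent work on Krylov dynamics uses the same method [5]. For $Q$ a quartic polynomial, the staggered expansion of $b_n$ can also be obtained from a nonlinear recurrence [6].

We start from the differential relations for orthogonal polynomials that go back to Shohat [7–9]. They are known to hold for the functions of the second kind as well [10]. The closest earlier approach is that of Kanzieper and Freilikher [11], who derive the sine, Bessel and Airy laws from these relations, taking the large-$n$ behavior of $b_n$ as input.

Several other ingredients are borrowed:

- Our identity for $m^{-2}$ is the Ermakov, or Gelfand–Dickey, identity for a product of two solutions.
- Splitting an identity by a Cauchy integral is the usual way to solve loop equations in matrix models.
- Lemma S3 is a crude infinite–finite range inequality [12].
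- Lemma S6 is a Riccati version of Liouville–Green error bounds [13].
- The gluing in Sec. S4 D is in the spirit of Nuttall [14].

What is new, to our knowledge, is that positivity closes this system of identities. No asymptotic information about $b_n$ is needed as input.

## II. Synopsis

### A. A Riccati equation that controls its own error

After a shift, $2/G_n$ solves an equation
$$\frac2aY'+Y^2=Z,$$
whose coefficients are unknown but analytic across the real axis, apart from a pole at $0$. A ratio of orthogonal polynomials gives a second solution. The two differ by $2/m$, where $m$ is the Stieltjes transform of the probability measure $p_n^2w\,dx$. It follows that $m^{-2}$ equals $Z$ up to terms involving derivatives of $\log m$ and $\log a$.

Both $m$ and $a$ have bounded argument, so these terms are small a priori. Cauchy's formula then forces $m^{-2}\approx Z\approx z^2-\beta_n^2$. A second contour integral gives $b_n$. Finally, the Riccati equation is stable when integrated towards the real axis, and this gives the three universal forms.

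### B. Reader's guide

Sections III–V fix the setting, and Secs. VI and VII state the theorems. The proofs are in the Supplemental Material, with the central argument in Sec. S3. We do not reprove the pointwise asymptotics of $p_n$ or the kernel limits that also appear in Ref. [1].

## III. Background

Let $w=\Phi/2\pi$ be the spectral weight. Its orthonormal polynomials satisfy $xp_n=b_{n+1}p_{n+1}+b_np_{n-1}$. Put
$$\mathcal C[f](z)=\int_{\mathbb R}\frac{f(x)}{z-x}\,dx,\qquad C_n=\mathcal C[p_nw].$$
For $n\ge1$ the $C_n$ obey the same recurrence, and [15]
$$G_n=\frac{C_n}{b_nC_{n-1}},\qquad b_n(p_nC_{n-1}-p_{n-1}C_n)=1.\tag{1}$$

We also use three classical facts. Write $H_\nu=J_\nu+iY_\nu$ for the Hankel function of real order $\nu$.

- **Carleman's criterion** [16]. If $\sum1/b_n=\infty$, then $w\,dx$ is determined by its moments.
- **Hankel functions** [17]. On $\operatorname{Im}t\ge0$, $t\ne0$, the function $H_\nu$ has no zeros. As $t\to\infty$ it equals $\sqrt{2/\pi t}\,e^{i(t-\nu\pi/2-\pi/4)}(1+O(1/t))$, and this expansion may be differentiated. For $|t|\le1$ its modulus is comparable to $|t|^{-|\nu|}$, or to $\log(2/|t|)$ if $\nu=0$.
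- **The Airy function** [17]. On $|\arg\xi|\le2\pi/3$, Ai has no zeros, and $\mathrm{Ai}'(\xi)/\mathrm{Ai}(\xi)=-\sqrt\xi+O(1/\xi)$ at infinity.

## IV. Assumptions on the spectral function

Throughout, $w(x)=|x|^\rho e^{-Q(x)}$ with $\rho>-1$, and $Q$ satisfies the following conditions.

**(A)** $Q$ is even and real on $\mathbb R$, with $Q'(x)>0$ for large $x$. It is holomorphic in a disk about $0$ and in a cone $|\arg(\pm z)|<\theta$. For some $p\ge1$, $zQ''(z)/Q'(z)\to p-1$ as $z\to\infty$ in the cone.

**(B)** If $p=1$, then $(xQ'(x)/Q(x)-1)\log x\to q>-1$ as $x\to+\infty$.

Every potential treated in Ref. [1] satisfies (A) and (B).

We write $\langle z\rangle=1+|z|$. The symbols $\lesssim$ and $\asymp$ mean inequality and comparability up to constants independent of $n$ and $z$. The index $n$ is always large.

## V. Coulomb gas quantities

Let $\nu_L$ be the arcsine law $dx/(\pi\sqrt{L^2-x^2})$ on $[-L,L]$, and define
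$$T(z)=zQ'(z),\qquad K(z,x)=\frac{T(z)-T(x)}{z^2-x^2},$$
$$N(L)=\frac12\int T\,d\nu_L,\qquad A_L(z)=\int K(z,x)\,d\nu_L(x).$$
The Mhaskar–Rakhmanov–Saff number $\beta=\beta_n$ is the large solution of $N(\beta)=n$. With $A=A_\beta$, set
$$h_n(x)=\frac{\beta^2}{n}A(\beta x),\qquad \sigma_n(z)=\frac{A(z)}{2\pi}\sqrt{\beta^2-z^2},\qquad \sigma=\sigma_n(0).$$
These are the quantities of Ref. [1]. We never use the fact that $\sigma_n$ minimizes an energy.

**Lemma 1.** *As $n\to\infty$, $h_n(1)\to2p$. If $p>1$, then $h_n(0)\to2p/(p-1)$ and $\sigma=n^{1-1/p+o(1)}$. If $p=1$, then $h_n(0)\sim2\log n/(1+q)$ and $\sigma=(\log n)^{1+q+o(1)}$.*

## VI. Universality of the level-$n$ Green's function

Let $r(z)=\sqrt{z-\beta}\sqrt{z+\beta}$. Near the origin we use
$$t=\pi\int_0^z\sigma_n(s)\,ds,\qquad 
\mathcal B(t)=\begin{cases}-H_{(\rho+1)/2}(t)/H_{(\rho-1)/2}(t),&n\text{ even},\\ \phantom{-}H_{(\rho-1)/2}(t)/H_{(\rho+1)/2}(t),&n\text{ odd}.\end{cases}$$
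Near $z=\beta$ we use the holomorphic functions $\zeta,\lambda,\vartheta$ given by
$$\frac23\zeta^{3/2}=\frac12\int_\beta^zA\,r\,ds,\qquad \lambda=\frac r{\sqrt\zeta},\qquad 
\vartheta=\frac1{\sqrt\zeta}\tanh\Big(\frac{1+\rho}2\operatorname{arcosh}\frac z\beta\Big),$$
together with $U(\zeta)=\frac d{d\zeta}\log\mathrm{Ai}(e^{-2\pi i/3}\zeta)$.

**Theorem 1.** *Assume (A) and (B), and fix $\varepsilon>0$. There are $c,\delta_0,\delta_1>0$ such that the following hold uniformly for $\operatorname{Im}z\ge0$. Real $z$ means the boundary value from above.*

*(a) If $|z|\ge\varepsilon$ and $|z\pm\beta|\ge\varepsilon\beta$, then*
$$G_n(z)=\frac{2}{\beta^2}\big(z-r(z)\big)\Big[1+O\Big(\frac1n+\frac1{\sigma\langle z\rangle}\Big)\Big].\tag{2}$$

*(b) If $0<|z|\le\delta_0$, then*
$$G_n(z)=\frac{2}{z+\sqrt{\beta^2-z^2}\,\mathcal B(t)}\Big[1+O\Big(\frac1\sigma\Big)\Big].\tag{3}$$

*(c) If $|z-\beta|\le\delta_1\beta$, then*
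$$G_n(z)=2\Big(z+\lambda\,\frac{U(\zeta)-\zeta\vartheta}{1-\vartheta U(\zeta)}\Big)^{-1}\Big[1+O\Big(\frac1n\Big)\Big].\tag{4}$$

*(d) If $\rho=0$, then (2) holds whenever $|z\pm\beta|\ge\varepsilon\beta$, with relative error $O(1/n+e^{-c\sigma}/\langle z\rangle)$.*

The symmetries $G_n(\bar z)=\overline{G_n(z)}$ and $G_n(-z)=-G_n(z)$ cover the lower half-plane and the left edge.

### A. Frequencies in the bulk

Part (a) is the semicircle law with the error term of Ref. [1]. For $\rho=0$, that paper states an error $O(1/n)$ all the way down to $z=0$. Part (d) and Lemma 1 give this when $p>1$, and when $p=1$ and $q>0$. It cannot hold for the whole class: Sec. S5 gives a counterexample with $p=1$, $q=0$.

### B. Frequencies near the origin

The proof of (b) also shows that
$$G_n(z)=\frac{2}{\beta\,\mathcal B(\pi\sigma z)}\Big[1+O\Big(\frac1\sigma+\frac{|z|}\beta\Big)\Big].\tag{5}$$
For even $n$ this is the low-frequency Bessel law of Ref. [1].

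### C. Frequencies near the edges

Put $f=(nh_n(1)/\sqrt2)^{2/3}$. At $z=\beta$ we have $\zeta=0$, $\lambda=\beta\sqrt{2/f}$ and $\vartheta=(1+\rho)\lambda/2\beta$. Then (4) becomes the edge formula of Ref. [1],
$$G_n(\beta)=\frac2\beta\,\frac{1+(\rho+1)s}{1+(\rho-1)s}\,[1+O(1/n)],\qquad s=\frac{e^{i\pi/3}\mathrm{Ai}'(0)}{\sqrt{2f}\,\mathrm{Ai}(0)}.$$

## VII. The staggered term in the Lanczos coefficients

**Theorem 2.** *Under (A) and (B),*
$$b_n=\frac{\beta_n}2\Big[1+\frac\rho n\Big(\frac1{h_n(1)}-\frac{(-1)^n}{h_n(0)}\Big)+O\Big(\frac{\beta_n}{n^2h_n(0)^2}\Big)\Big].\tag{6}$$

Together with Lemma 1, this is Theorem 1 of Ref. [1], including its remainder estimate. The remainder is smaller than $1/(nh_n(0))$ by a factor $O(1/\sigma)$.

---

# Supplemental Material

## S1. Properties of the weight

### A. The kernel

Assumption (A) says that $zT'/T\to p$. By integration, $T(\tau z)/T(z)\to\tau^p$ as $z\to\infty$, locally uniformly in $\tau\neq0$, when $z$ and $\tau z$ lie in the right half of the cone. Also $T(x)=x^{p+o(1)}$, $Q(x)\sim T(x)/p$, and $T(x)/x^{3/4}$ eventually increases to infinity. For $p=1$, (B) gives
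$$\big(Q(x)\log x/x\big)'\sim(1+q)\,T(x)/x^2>0.\tag{S1}$$
Hence $T(x)\gtrsim x/\log x$ for large $x$ in every case.

Fix a small $\delta>0$ and then a large $R$. The region
$$D=\{x+iy:\ |y|<4\delta(1+|x|)\}$$
lies well inside the domain of $Q$. Since $T$ is even, $K$ is holomorphic on $D\times D$.

Let $k(y)=T(y)/y^2$ for $y\ge R$, and $k(y)=k(R)$ for $0\le y\le R$. Then $y^{5/4}k(y)$ increases to infinity and $\int_0^\infty k=\infty$. Also $k(y)\asymp k(y')$ when $\langle y\rangle\asymp\langle y'\rangle$. For a probability measure $\nu$ with finite moments, put
$$\alpha_\nu(y)=\int k(\max(y,|x|))\,d\nu(x).$$

**Lemma S1.** *On $D\times D$ we have $|K(z,s)|\lesssim k(\max(|z|,|s|))$. If $\nu([-R,R])/\alpha_\nu(0)$ is small enough, then $\int K(z,x)\,d\nu(x)$ has modulus $\asymp\alpha_\nu(|z|)$ and argument in $[-\pi/8,\pi/8]$ for all $z\in D$.*

*Proof.* By symmetry take $|s|\le|z|$ and $\operatorname{Re}s,\operatorname{Re}z\ge0$. Put $\tau=s/z$. As $z\to\infty$, uniformly in $s$,
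$$K(z,s)=\frac{T(z)}{z^2}\,\frac{1-T(\tau z)/T(z)}{1-\tau^2}=\frac{T(z)}{z^2}\Big(\frac{1-\tau^p}{1-\tau^2}+o(1)\Big).$$
Near $\tau=1$ this holds because the convergence is that of holomorphic functions of $\tau$. Near $\tau=0$ it holds because $T(\tau z)/T(z)$ and $\tau^p$ are both small.

The function $(1-\tau^p)/(1-\tau^2)$ is continuous and positive on $[0,1]$, and $\tau$ lies within $O(\delta)$ of that interval. Moreover $T(z)/z^2=k(|z|)(1+O(\delta)+o(1))$. So for $|z|\ge R$ we have $|K|\asymp k(|z|)$ and $|\arg K|\le\pi/10$. For $|z|\le R$, $K$ is bounded. Integration against $\nu$ gives the second claim. ∎

We often use the following principle, which is the derivative estimate for a bounded harmonic function.

**(H)** If $g$ is holomorphic and nonzero on a disk of radius $d$, and $\arg g$ varies there by at most $2\pi$, then $(\log g)^{(j)}=O(d^{-j})$ at the center for $j=1,2$.

### B. Arcsine averages

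**Lemma S2.** *We have $T(\beta)\asymp n$, $\beta\lesssim n\log n$, and*
$$\sigma\to\infty,\qquad n/\beta\lesssim\sigma\lesssim n\beta^{-3/4}.\tag{S2}$$
*For $L\asymp\beta$ and $z\in D$ with $|z|\lesssim\beta$, we have $|\arg A_L|\le\pi/8$ and*
$$\beta|A_L(z)|\asymp\int_0^\beta k(\max(|z|,y))\,dy\gtrsim\frac n\beta+\frac\sigma{\langle z\rangle^{1/4}}.\tag{S3}$$
*In particular $|A_L(z)|\asymp n/\beta^2$ if $|z|\asymp\beta$. Finally,*
$$A_L=A\,[1+O(|L/\beta-1|)],\qquad 2N'(L)=LA_L(L).\tag{S4}$$

*Proof.* We have $L\,\alpha_{\nu_L}(y)\asymp\int_0^Lk(\max(y,x))\,dx$. At $y=0$ this tends to infinity with $L$, while $\nu_L([-R,R])=O(1/L)$. So Lemma S1 applies. Integration by parts gives
$$2LN'(L)=\int xT'(x)\,d\nu_L=L^2A_L(L)>0.$$
Since $N(L)\asymp T(L)$, the number $\beta$ is well defined and $T(\beta)\asymp n$. It follows that $k(\beta)\asymp n/\beta^2$ and $\sigma\asymp\int_0^\beta k$.

Monotonicity of $y^{5/4}k(y)$ gives $\int_0^yk\lesssim y^{1/4}\cdot yk(y)$ for $y\ge1$. This proves the remaining inequalities in (S2) and (S3). The first part of (S4) follows from Cauchy's estimate $|x\,\partial_xK(z,x)|\lesssim k(\max(|z|,|x|))$. ∎

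*Proof of Lemma 1.* With $\nu=\nu_\beta$,
$$h_n(1)=2\,\frac{\int xT'\,d\nu}{\int T\,d\nu}\to2p,\qquad h_n(0)=2\,\frac{\int(\beta/x)^2\,T\,d\nu}{\int T\,d\nu}.$$
Suppose $p>1$. Then $T(\beta s)/T(\beta)\to s^p$ on $(0,1]$, dominated by $Cs^{p'}$ for a fixed $p'\in(1,\min(p,2))$. The resulting beta integrals give $2p/(p-1)$.

Suppose $p=1$. The denominator is asymptotic to $\frac2\pi T(\beta)$. The numerator is $\frac2\pi\beta\int_0^\beta Tx^{-2}dx+O(T(\beta))$, which by (S1) is asymptotic to $\frac2\pi T(\beta)\log\beta/(1+q)$.

Finally $\sigma=nh_n(0)/2\pi\beta$ and $\beta=n^{1/p+o(1)}$. For $p=1$, integrating (B) gives $n/\beta\asymp Q(\beta)/\beta=(\log n)^{q+o(1)}$. ∎

### C. Tails and zeros

**Lemma S3.** *There is a fixed multiple $\Lambda\ge8\beta$ of $\beta$ with the following property. If $P$ is a real polynomial with $\deg P\le n$ and $\int P^2w=1$, then*
$$|P(z)^2w(z)|\le e^{-n\sqrt{|z|/\beta}}\qquad(z\in D,\ |z|\ge\Lambda/2).$$
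*The zeros of $p_n$ lie in $[-\Lambda,\Lambda]$, and the number of them in $[-1,1]$ tends to infinity.*

*Proof.* On $[\beta,3\beta]$ we have $w\ge e^{-Cn}$. Expanding $P$ in the Legendre polynomials of that interval gives $|P(z)|\le e^{Cn}|z/\beta|^n$ for $|z|\ge\beta$. For such $z$ in $D$ we have $\operatorname{Re}Q(z)\gtrsim T(|z|)\gtrsim n|z/\beta|^{3/4}$. This proves the bound.

A zero $x_0$ of $p_n$ equals $\int xP^2w$, where $P$ is the normalized multiple of $p_n/(x-x_0)$. Hence $|x_0|\le\Lambda$.

Likewise $b_n^2\le\int x^2p_n^2w\le\Lambda^2$, so $b_n\lesssim n\log n$ and Carleman's criterion applies. The Gauss quadrature measure on the zeros of $p_n$ shares its first $2n$ moments with $w\,dx$. These measures therefore converge weakly to $w\,dx$, which proves the last claim. ∎

We work with three nested polygons
$$\Omega_j=\{x+iy:\ |x|\le(j+1)\Lambda,\ |y|\le j\delta(1+|x|)\},\qquad\Gamma_j=\partial\Omega_j\qquad(j=1,2,3).$$
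Let $d\mu=p_n^2w\,dx$, and let $m=\mathcal C[p_n^2w]=p_nC_n$. Let $\hat\mu$ be $\mu$ conditioned on $[-\Lambda,\Lambda]$, with Stieltjes transform $\hat m$. Then
$$m=\hat m\,(1+O(e^{-n})),\qquad(\log m)^{(j)}=O(\langle z\rangle^{-j})\quad(j=1,2)\qquad\text{on and outside }\Gamma_1.\tag{S5}$$

To see this, take a disk of radius $c\langle z\rangle$ about such a point $z$. On it, $\hat m$ takes values in a half-plane and $|\hat m|\gtrsim\langle z\rangle/(|z|+\beta)^2$. In the integral over $|x|>\Lambda$, rotate the two rays about $\pm\Lambda$ by the angle $\delta$, away from the half-plane containing $z$. By Lemma S3, this integral extends to the disk and is $O(\beta e^{-2n}/\langle z\rangle)$ there. Now apply (H).

Every error term displayed below is at least a fixed negative power of $n$. We therefore absorb terms of size $n^{O(1)}e^{-n}$ without comment.

## S2. The Riccati equation

Put $\kappa=(-1)^n\rho$, and define on $D$
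$$a=a_n(z)=\int K(z,x)\,d\mu(x),\qquad zB_n(z)=b_n\int xK(z,x)\,p_np_{n-1}w\,dx-n,$$
$$X=\frac{za_{n-1}+B_n-B_{n-1}}{a},\qquad Z=X^2-\frac2aX'-\frac{4b_n^2a_{n-1}}a.\tag{S6}$$
The functions $a$ and $Z$ are even, and $X$ is odd. Set
$$u=2/G_n,\qquad\tilde u=2b_np_{n-1}/p_n,\qquad Y=u-X,\qquad\tilde Y=\tilde u-X,\qquad\epsilon=m'/(am).$$

**Lemma S4.** *On $D\setminus\mathbb R$, both $Y$ and $\tilde Y$ solve*
$$\frac2aY'+Y^2=Z.\tag{S7}$$
*Moreover,*
$$Y=\epsilon+\frac1m,\qquad\tilde Y=\epsilon-\frac1m,\qquad\frac1{m^2}=Z-\epsilon^2-\frac{2\epsilon'}a,\tag{S8}$$
$$\frac am=\frac{m'}m+Q'-\frac\rho z-\frac{2p_n'}{p_n},\qquad\int T\,d\mu=2n+1+\rho.\tag{S9}$$
*The residue of $B_n-B_{n-1}$ at $0$ is $-\kappa$.*

*Proof.* We use two rules. The first is $z\,\mathcal C[g]'=\mathcal C[xg']$, by integration by parts. The second is $P\,\mathcal C[g]=\mathcal C[Pg]$, valid when $g$ annihilates all polynomials of degree less than $\deg P$.

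Both $p_nw$ and $x(p_nw)'=(xp_n'+(\rho-T)p_n)w$ annihilate polynomials of degree less than $n$. So for $j=n$ and $j=n-1$,
$$zp_jC_n'=\mathcal C[xp_n'p_jw]+\mathcal C[(\rho-T)p_np_jw],\qquad zp_n'C_j=\mathcal C[xp_n'p_jw]+\frac n{b_n}\delta_{j,n-1}.$$
The last term comes from the leading coefficient of $xp_n'$. Write $\nabla C=C'+(Q'-\rho/z)C$. Subtracting the two identities and using parity gives
$$p_n\nabla C_n-C_np_n'=a_n,\qquad p_{n-1}\nabla C_n-C_{n-1}p_n'=B_n/b_n.$$
The first of these, divided by $m$, is the first identity in (S9). Solving the pair with the help of (1), we get
$$p_n'=b_na_np_{n-1}-B_np_n,\qquad\nabla C_n=b_na_nC_{n-1}-B_nC_n.$$
The same relation at index $n-1$, combined with the recurrence, gives
$$p_{n-1}'=(za_{n-1}-B_{n-1})p_{n-1}-b_na_{n-1}p_n,$$
and likewise for $\nabla C_{n-1}$. Hence both $u$ and $\tilde u$ satisfy
$$\frac2au'+u^2-2Xu+\frac{4b_n^2a_{n-1}}a=0,$$
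which is (S7).

By (1), $Y-\tilde Y=2/m$. Subtracting the two copies of (S7) gives $Y+\tilde Y=2\epsilon$. Adding them gives the last identity in (S8).

The sum rule in (S9) is $\int(xp_n^2w)'\,dx=0$. Finally, $\int(p_np_{n-1}w)'\,dx=0$ shows that the residue of $B_n$ is $\rho\,b_n\int x^{-1}p_np_{n-1}w\,dx$. By orthogonality this is $\rho$ for odd $n$ and $0$ for even $n$. ∎

**Lemma S5.** *On $D$ we have $|\arg a|\le\pi/8$ and $|a(z)|\asymp\alpha_\mu(|z|)$. Also $\min_{\Gamma_1}\langle z\rangle^{1/4}|a/m|\to\infty$.*

*Proof.* On compact subsets of $D\setminus\mathbb R$, $m'/m$ is bounded by (H), and $|\operatorname{Im}(p_n'/p_n)|\to\infty$ by Lemma S3. So (S9) gives $|a/m|\to\infty$ uniformly there. In particular,
$$\mu([-R,R])\lesssim|m(i\delta)|=o(|a(i\delta)|)=o(\alpha_\mu(0)),$$
and Lemma S1 gives the first claim.

For $z\in\Gamma_1$ with $|z|\ge R$, evenness of $\mu$ and monotonicity of $T$ give
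$$|m(z)|\lesssim|z|\int\frac{d\mu(x)}{\max(|z|,|x|)^2}\le\frac{|z|\,\alpha_\mu(|z|)}{T(|z|)}.$$
Thus $\langle z\rangle^{1/4}|a/m|\gtrsim|z|^{5/4}k(|z|)$, which is large when $|z|$ is large. The bounded part of $\Gamma_1$ was covered above. ∎

By (H), $a'/a=O(1/\langle z\rangle)$ on $\Omega_3$, and the same holds for $A$. Since $a$ has no zeros, $X$ and $Z$ are holomorphic in $D\setminus\{0\}$. Their principal parts at $0$ are
$$-\frac{\kappa}{a(0)z}\qquad\text{and}\qquad\frac{c_0}{z^2},\qquad c_0=\frac{\kappa^2-2\kappa}{a(0)^2}.$$

## S3. Determining the coefficients

### A. The arcsine law

Let $\hat\beta^2=2\int x^2\,d\hat\mu$ and $\hat r=\sqrt{z-\hat\beta}\sqrt{z+\hat\beta}$.

**Proposition S1.** *The following estimates hold:*
$$Z=z^2-\hat\beta^2+c_0z^{-2}+O(\beta^2\sigma^{-2}\langle z\rangle^{-3/2})\quad\text{on }\Omega_2,\tag{S10}$$
$$\hat m\hat r=1+O(\sigma^{-2}\langle z\rangle^{-1})\quad\text{outside }\Omega_1,\tag{S11}$$
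$$a/A=1+O(1/\sigma)\ \text{ on }\Omega_3,\qquad a/A=1+O(1/n)\ \text{ where also }|z|\asymp\beta,\tag{S12}$$
$$\hat\beta^2=\beta^2+\frac{2(1+\rho)}{A(\beta)}+O(\beta^{1/2}\sigma^{-2}).\tag{S13}$$

*Proof.* Define
$$\Sigma=\beta\min_{\Gamma_1}\langle z\rangle^{1/4}|a(z)|,\qquad E(z)=\beta^2\Sigma^{-2}\langle z\rangle^{-3/2}.$$
By Lemma S5, $\beta|a|\gtrsim\Sigma\langle z\rangle^{-1/4}$ on all of $\Omega_3$.

*Step 1: Cauchy's formula.* By (S5) and (S8), on $\Gamma_1$ and $\Gamma_3$,
$$|Z-m^{-2}|\lesssim\langle z\rangle^{-2}|a|^{-2}\lesssim E.$$
The function $H=Z-z^2+\hat\beta^2-c_0z^{-2}$ is holomorphic in $D$. The function $F=\hat m^{-2}-z^2+\hat\beta^2$ is holomorphic off $[-\Lambda,\Lambda]$ and vanishes at infinity. Both are even, and $H-F=O(E)$ on $\Gamma_3$. So for $z\in\Omega_2$,
$$|H(z)|=\Big|\frac1{2\pi i}\oint_{\Gamma_3}\frac{(H-F)(s)\,s}{s^2-z^2}\,ds\Big|\lesssim\frac{\beta^2}{\Sigma^2}\int_0^\infty\frac{\langle y\rangle^{-1/2}\,dy}{\langle z\rangle^2+y^2}\lesssim E(z).$$
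Consequently $m^{-2}=z^2-\hat\beta^2+O(E)$ on $\Gamma_1$.

*Step 2: the error is small.* At the point of $\Gamma_1$ that defines $\Sigma$, Lemma S5 and Step 1 give
$$\beta^2\Sigma^{-2}=\langle z\rangle^{-1/2}|a|^{-2}=o(|m|^{-2})=o(\beta^2+\beta^2\Sigma^{-2}).$$
Hence $\Sigma\to\infty$.

On $\Omega_3$ we have $|T(s)|\lesssim n(\langle s\rangle/\beta)^{3/4}$. The sum rule in (S9) and Jensen's inequality then give $\hat\beta\gtrsim\beta$. Also $\hat\beta\le\sqrt2\Lambda$. So $|\hat r|\asymp\beta$ on $\Gamma_1$, and there
$$\hat m\hat r=1+O(\Sigma^{-2}\langle z\rangle^{-3/2}).$$
The sign is fixed by continuity from $z=2\Lambda$.

*Step 3: comparison with the arcsine law.* The Stieltjes transform of $\nu_{\hat\beta}$ is $1/\hat r$. For $g$ holomorphic in $D$, integration over $\Gamma_1$ gives
$$\Big|\int g\,d\hat\mu-\int g\,d\nu_{\hat\beta}\Big|\lesssim\frac1{\beta\Sigma^2}\oint_{\Gamma_1}|g(s)|\,\langle s\rangle^{-3/2}\,|ds|.$$
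Take $g=K(z,\cdot)$ with $z\in\Omega_3$. By Lemma S1 and (S3), $a/A_{\hat\beta}=1+O(\Sigma^{-2})$. The error improves to $O(\beta^{-1}\Sigma^{-2})$ if $|z|\asymp\beta$.

Now (S3) implies $\Sigma\gtrsim\sigma$. This proves (S10). It also proves (S11), by the maximum principle applied to $z(\hat m\hat r-1)$.

Next take $g=T$. This gives
$$2N(\hat\beta)=2n+1+\rho+O(n\beta^{-3/2}\sigma^{-2}),$$
where the error is $o(1)$ by (S2). By (S4), $\hat\beta/\beta=1+O(1/n)$, and $dL^2/dN=4A(\beta)^{-1}(1+O(1/n))$ for $L$ between $\beta$ and $\hat\beta$. With (S2), this yields (S13) and (S12). ∎

### B. The Lanczos coefficients: proof of Theorem 2

Differentiating (S11) by Cauchy's estimate, we obtain on $\Gamma_2$ and $\Gamma_3$
$$\epsilon=-\frac z{a\hat r^2}+O(\beta\sigma^{-3}\langle z\rangle^{-7/4}).\tag{S14}$$
By (S8), $X-z=(\tilde u+1/m-z)-\epsilon$. After $m$ is replaced by $\hat m$, the bracket is holomorphic off $[-\Lambda,\Lambda]$. At infinity it equals $(2b_n^2-\hat\beta^2/2)/z+O(z^{-3})$. Integrating around $\Gamma_3$ therefore gives
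$$-\frac\kappa{a(0)}=2b_n^2-\frac{\hat\beta^2}2+\frac1{a(\hat\beta)}+O(\beta\sigma^{-3}).$$
Insert (S12) and (S13), and use $\beta^2/n^2\lesssim\beta/\sigma^2$ from (S2). The result is
$$4b_n^2=\beta^2+\frac{2\rho}{A(\beta)}-\frac{2(-1)^n\rho}{A(0)}+O(\beta\sigma^{-2}).$$
Taking the square root gives (6). ∎

### C. Data for the Riccati equation

Divide the same identity for $X-z$ by the Cauchy kernel before integrating. For $z\in\Omega_2$ the bracket contributes nothing, and we get
$$X-z+\frac\kappa{a(0)z}=-\frac1{2\pi i}\oint_{\Gamma_3}\frac{\epsilon(s)}{s-z}\,ds=O(\beta\eta(z)),\qquad\eta(z):=\frac1n+\frac1{\sigma\langle z\rangle}.\tag{S15}$$
Here we used (S14), whose first term is $O(|z|/n)$ by (S3).

Combining this with (S8), (S14) and Proposition S1, we have
$$X=z+O(\beta\eta),\qquad Z=r^2+O(\beta^2\eta)\quad\text{on }\Omega_2\cap\{|z|\gtrsim1\},\qquad Y=r+O(\beta\eta)\quad\text{on }\Gamma_2.\tag{S16}$$
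If $\rho=0$, the restriction $|z|\gtrsim1$ is unnecessary. By (S2), $\eta\asymp1/\sigma$ when $|z|\lesssim1$, and $\eta\asymp1/n$ when $|z|\gtrsim\beta$.

## S4. Reaching the real axis: proof of Theorem 1

Each $C_j$ continues analytically across $\mathbb R\setminus\{0\}$. So $u$ is meromorphic there and still satisfies its Riccati equation. We integrate that equation using the following lemma.

**Lemma S6.** *Let $\Delta:[0,\ell]\to\mathbb C\cup\{\infty\}$ be continuous, with $\Delta(0)=O(\eta_0)$. Suppose that wherever $|\Delta|\le1$,*
$$\dot\Delta=-\Xi\Delta+O(|\Delta|^2+\eta_0),$$
*and that $\int_s^{s'}\operatorname{Re}\Xi\ge c(s'-s)-C$ for all $s<s'$. If $\eta_0$ is small enough, then $\Delta=O(\eta_0)$ throughout, uniformly in $\ell$.*

*Proof.* Let $M(s)=\max_{[0,s]}|\Delta|$. While $M\le1$, variation of constants gives $M\le C'(\eta_0+M^2)$. By continuity, $M\le2C'\eta_0$ on the whole interval. ∎

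### A. The bulk

First let $z$ lie outside $\Omega_2$. The function $\tilde u+2/\hat m-z-r$ is holomorphic there and vanishes at infinity. By (S16) it is $O(\beta\eta)$ on $\Gamma_2$.

Divide it by $1/n+r/(\sigma\beta z)$. This divisor has modulus $\asymp\eta$, because $\operatorname{Re}(r/z)\ge0$. The maximum principle, together with $u=\tilde u+2/m$ and $|z+r|\asymp\beta+|z|$, gives $u=(z+r)(1+O(\eta))$.

Now let $z\in\Omega_2$ be as in (a). By symmetry assume $\operatorname{Re}z\ge0$. Approach $z$ from $\Gamma_2$ along a segment with direction $e^{-i\pi/4}$. This segment has length $O(\delta\langle z\rangle)$, and it stays at least $\varepsilon/\sqrt2$ from $0$ and $\varepsilon\beta/\sqrt2$ from $\beta$. On it, $\eta\asymp\eta(z)$, $|r|\asymp\beta$ and $0\le\arg r\le\pi/2+o(1)$.

For $\Delta=(Y-r)/\beta$, equations (S7), (S16) and (S3) give
$$\Delta'=-ar\Delta+a\beta\,O(|\Delta|^2+\eta).$$
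We have $|\arg(are^{-i\pi/4})|\le3\pi/8+o(1)$. So Lemma S6 applies with time $ds=\beta|a|\,|dz|$, and it gives $Y=r+O(\beta\eta)$. Thus $u=z+r+O(\beta\eta)$, which is (2). ∎

### B. The origin

Put $\xi=X-z$ and $W=u-z=Y+\xi$. Then (S7) becomes
$$\frac2aW'+W^2-2\xi W=Z+\frac2a\xi'-\xi^2.$$
By (S6), the right side equals $2zX-z^2-(2+4b_n^2a_{n-1})/a$, which is holomorphic at $0$. By (S16) it is $r^2(1+O(1/\sigma))$ on $|z|=\delta$, and hence also inside that circle. By (S15), $a\xi=-\kappa/z+O(1)$ there.

The density $\sigma_n$ is even and $O(\sigma)$ on this disk. So $t=\pi\sigma z(1+O(z^2))$ is a conformal coordinate on a smaller fixed disk, and $1/(zt')=1/t+O(1/\sigma)$. By (S12), the function $V=W/\sqrt{\beta^2-z^2}$ satisfies
$$\frac{dV}{dt}=-1-V^2-\frac\kappa tV+O\Big(\frac{1+|V|^2}\sigma\Big)\qquad(|t|\le c\sigma).\tag{S17}$$
The recurrences $H_\nu'=\frac\nu tH_\nu-H_{\nu+1}$ and $H_{\nu+1}'=H_\nu-\frac{\nu+1}tH_{\nu+1}$ show that $\mathcal B$ solves (S17) with no error term. Also $\mathcal B=i+O(1/t)$ at infinity.

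We claim that $V=\mathcal B\,(1+O(1/\sigma))$ for $\operatorname{Im}t\ge0$. The substitution $(V,\mathcal B,\kappa)\mapsto(-1/V,-1/\mathcal B,-\kappa)$ preserves both (S17) and the claim, so we may assume $\kappa=-|\rho|$. The facts in Sec. III then give $|\mathcal B|\asymp1$ for $|t|\ge1$, and
$$|\mathcal B(t)|\asymp|t|^{|\rho|}\Big(1+\int_{|t|}^1y^{-|\rho|}\,dy\Big)\qquad(|t|\le1).\tag{S18}$$

Let $\Delta=V-\mathcal B$. By part (a), $\Delta=O(1/\sigma)$ on the arc $|t|=c\sigma$. Descend vertically from this arc. Lemma S6 applies with $\Xi=-i(2\mathcal B+\kappa/t)=2+O(1/|t|)$, so $\Delta=O(1/\sigma)$ for $|t|\ge1$.

Inside the unit half-disk, move radially inwards. While $|\Delta|\le1$,
$$\frac d{dt}\big(t^{-|\rho|}\Delta\big)=O(1)\,t^{-|\rho|}\Delta+O(\sigma^{-1}|t|^{-|\rho|}).$$
Grönwall's inequality and (S18) give $|\Delta|\lesssim|\mathcal B|/\sigma$. This proves the claim.

For either sign of $\kappa$ we have $|\mathcal B|\gtrsim\min(1,|t|)$. Hence $|z|/|\beta\mathcal B|\lesssim|z|/\beta+1/(\beta\sigma)=o(1)$. The relative error therefore passes to $u=z+\sqrt{\beta^2-z^2}\,V$, which proves (3).

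Equation (5) follows as well. Indeed $t\mathcal B'/\mathcal B=O(1/\langle t\rangle)$, so replacing $t$ by $\pi\sigma z$ costs a relative error $O(|z|^2/\langle t\rangle)=O(1/\sigma)$. ∎

### C. The edge

On a disk $|z-\beta|\le c\beta$ with $c$ small, $\zeta$ is a conformal coordinate, real on the real axis, with $\zeta'\asymp n^{2/3}/\beta$. From the definitions,
$$\lambda=2\zeta'/A\asymp\beta n^{-1/3},\qquad\lambda'/\lambda=O(1/\beta),\qquad\lambda(\beta)^3=4\beta/A(\beta).$$
Consequently
$$\vartheta=\frac{(1+\rho)\lambda(\beta)}{2\beta}+O(|\zeta|/n)=\frac{2(1+\rho)}{A(\beta)\lambda^2}+O(|\zeta|/n).$$
In particular $\vartheta=O(n^{-1/3})$ and $d\vartheta/d\zeta=O(1/n)$.

By (S2) and $\beta\lesssim n\log n$, we have $\beta^{1/2}\sigma^{-2}\lambda^{-2}\lesssim n^{-2/3}$. So (S10) and (S13) give $Z/\lambda^2=\zeta-\vartheta+O(n^{-2/3}+|\zeta|/n)$. Put $V=Y/\lambda$ and use (S12). As long as $|V|\lesssim\langle\zeta\rangle^{1/2}$, equation (S7) becomes
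$$\frac{dV}{d\zeta}+V^2=\zeta-\vartheta+O(n^{-2/3}\langle\zeta\rangle^{1/2}).\tag{S19}$$

For $\operatorname{Im}\zeta\ge0$, the function $U$ has no poles and satisfies $U'+U^2=\zeta$. At infinity, $U=\sqrt\zeta+O(1/\zeta)$. Shrink the disk so that $|\vartheta U|\le1/2$, and put $V_0=(U-\zeta\vartheta)/(1-\vartheta U)$. Direct calculation gives
$$\frac{dV_0}{d\zeta}+V_0^2=\zeta-\frac\vartheta{1-\vartheta U}+\frac{U^2-\zeta}{(1-\vartheta U)^2}\frac{d\vartheta}{d\zeta},\qquad V_0-\sqrt\zeta=\frac{(U-\sqrt\zeta)(1+\vartheta\sqrt\zeta)}{1-\vartheta U}.$$
Thus $V_0$ also satisfies (S19), and $V_0=\sqrt\zeta+O(1/\zeta)$ for $|\zeta|\ge1$.

On an arc $|\zeta|=c'n^{2/3}$, Sec. S4 A gives $V-V_0=O(n^{-2/3})$. Descend from this arc in the direction $e^{-i\pi/4}$, with time $ds=\langle\zeta\rangle^{1/2}|d\zeta|$. The coefficient $\Xi=2e^{-i\pi/4}V_0\langle\zeta\rangle^{-1/2}$ is bounded, and its real part is at least $1$ for large $|\zeta|$. Lemma S6 gives $V-V_0=O(n^{-2/3})$ on the whole half-disk.

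Hence $u=X+Y=z+\lambda V_0+O(\beta/n)$. For small $\delta_1$ we have $|z+\lambda V_0|\asymp\beta$, and (4) follows. ∎

### D. The case $\rho=0$

By (a), it is enough to consider $|z|\le\beta/4$. Let $S$ be the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le\beta/2$. On $S$ put $r_+=i\sqrt{\beta^2-z^2}$, which equals $r$ above the real axis and $-r$ below it.

Since $w$ is now holomorphic in $D$, the functions $u$ and $Y$ continue meromorphically from the upper half-plane to all of $D$. Repeat the descent of Sec. S4 A along vertical lines, from the top of $\Omega_2$ to its bottom. This gives $Y=r_++O(\beta\eta)$ on $\Omega_2\cap S$.

In the lower part of $S$, between $\Gamma_1$ and $\Gamma_2$, equation (S8) gives $\tilde Y=r_+(1+o(1))$. Moreover,
$$(Y-\tilde Y)'=-\tfrac a2(Y+\tilde Y)(Y-\tilde Y).$$
Integrate this downwards from $\Gamma_1$, and use (S3) and (S12). On the lower part $\gamma$ of $\Gamma_2\cap S$ we obtain
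$$|u-\tilde u|\lesssim\beta e^{-c\sigma\langle z\rangle^{3/4}}.$$

Define $\Psi$ on $S$ to be $u-z-r_+$ above $\gamma$ and $\tilde u-z-r_+$ below it. Then $\Psi$ is holomorphic off $\gamma$. It is $O(\beta/n)$ on $\partial S$: above $\gamma$ by the estimates for $u$, and below $\gamma$ by (S11) and the exterior estimate in Sec. S4 A.

For $\operatorname{Im}z\ge0$ and $|z|\le\beta/4$, Cauchy's formula gives
$$|\Psi(z)|\lesssim\frac\beta n+\beta\int_\gamma\frac{e^{-c\sigma\langle s\rangle^{3/4}}}{|s-z|}\,|ds|\lesssim\frac\beta n+\frac{\beta e^{-c\sigma}}{\langle z\rangle}.$$
This proves (d). ∎

## S5. The extra term in Theorem 1(d) cannot be dropped

Fix $0<c<1/2$, and consider $w_0=\operatorname{sech}\pi x$ and $w_1=(x^2+c^2)w_0$. Both belong to the class of Ref. [1], with $\rho=0$, $p=1$ and $q=0$. For both, $T(x)=\pi|x|+O(1)$, so $\beta_n=n+O(1)$. For even $n$, (1) gives
$$G_n(i0^+)=-i\pi\,p_n(0)^2w(0).$$

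The monic polynomials $P_n$ of $w_0$ are Meixner–Pollaczek polynomials, with $b_n=n/2$. Write $P_n(ic)=i^nR_n$, so that $R_{n+1}=cR_n+n^2R_{n-1}/4$. The monic polynomials of $w_1$ are
$$\frac{P_{n+2}+(R_{n+2}/R_n)P_n}{x^2+c^2},$$
and their squared norms are $R_{n+2}/R_n$ times those of the $P_n$. So for even $n$, the ratio of the values of $G_n(i0^+)$ for $w_1$ and $w_0$ is $R_{n+1}^2/(R_nR_{n+2})$.

The recurrence gives
$$\sum_nR_n\frac{(2s)^n}{n!}=(1-s)^{-1/2-c}(1+s)^{-1/2+c}.$$
By Darboux's method, there are $d_1,d_2>0$ such that
$$2^nR_n/n!=d_1n^{c-1/2}\big[1+d_2(-1)^nn^{-2c}+O(1/n)\big].$$
The ratio is therefore $1-4d_2n^{-2c}(1+o(1))$. Since $2c<1$, the relation $\beta_nG_n(i0^+)=-2i\,[1+O(1/n)]$ fails for at least one of the two weights.

## Glossary of symbols

| Symbol | Meaning | Defined in |
|---|---|---|
| $\beta,\ \sigma$ | bandwidth; density at the origin | Sec. V |
| $T,\ K,\ A$ | $zQ'$; its even divided difference; the arcsine average of $K$ | Sec. V |
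| $\mu,\ m$ | $p_n^2w\,dx$ and its Stieltjes transform (hats denote truncation) | Sec. S1 C |
| $\Omega_j,\ \Gamma_j$ | nested polygons and their boundaries | Sec. S1 C |
| $a,\ X,\ Z$ | coefficients of the Riccati equation | Sec. S2 |
| $u,\ \tilde u$ | $2/G_n$ and $2b_np_{n-1}/p_n$ | Sec. S2 |
| $\eta$ | the bulk error | Eq. (S15) |
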